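# Some Preprocessing Cannot Be Left to the Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input normalization affects the accuracy of time series Transformers, but existing theory only bounds its effect on sensitivity. We ask which normalizations change what a Transformer can represent. Standard and Min-Max scaling do not, since the model can perform them itself in constant depth. Robust and Quantile scaling do. We prove that a softmax Transformer without positional encodings, with $L$ layers of $H$ heads, resolves only about $(H+1)^L$ orders of magnitude. On data with a larger dynamic range, a vanishing fraction of outliers makes its output essentially independent of all the other observations. The bound is unconditional, allows exact arithmetic and exponentially large weights, and depends only polylogarithmically on the width. A matching construction shows that the threshold is sharp. For Transformers with arbitrary positional encodings and masks, we prove a polynomial width lower bound for accurate Quantile scaling at every fixed depth, provided that the attention scores are bounded or the channels are numerous.

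## 1 Introduction

Time series Transformers almost always receive normalized inputs. Ennadir et al. (2026) found that the choice among Standard, Min-Max, Robust and Quantile scaling can change accuracy considerably, and asked how this choice affects expressivity. For a one-layer model under Standard or Min-Max scaling, they bounded the probability that nearby inputs receive distant representations.

Such a bound cannot show that one normalization lets a model do something that another does not. A factor in a sensitivity bound may be undone by the next weight matrix, and a deeper model might compute a better normalization internally. The basic question is therefore whether the model could have done the preprocessing itself, and at what cost. Answering it requires lower bounds for multi-layer softmax encoders, of which few are known.

We answer it for all four normalizations. Write $2^b$ for the dynamic range of the data. Our contributions are the following:

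- We show that Standard and Min-Max scaling can be absorbed into the model at constant cost.
- We prove that a Transformer without positional encodings cannot approximate Robust or Quantile scaling, even within a constant, unless $(H+1)^L$ is at least $b$ up to logarithmic factors. Below this threshold, a few outliers hide the entire signal from it.
- We show that the threshold is sharp for locating the bulk of the data, and gives the optimal depth for Quantile scaling up to a constant factor.
- We prove a depth–width tradeoff for Quantile scaling that holds under arbitrary positional encodings and masks.

## 2 Related Work

Instance normalization for forecasting was popularized by Kim et al. (2022) and re-examined empirically by Berthelier et al. (2026). The analysis of Ennadir et al. (2026) is of Lipschitz type; see Castin et al. (2024) for sharp estimates of this kind for attention. The model they analyze has no positional encoding or mask, as in the Set Transformer (Lee et al., 2019). Such models are universal for continuous permutation-equivariant maps when their size is unrestricted (Yun et al., 2020).

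Lower bounds are known for sum-pooling networks (Zweig and Bruna, 2022) and for one attention layer (Sanford et al., 2023; Amsel et al., 2024). Yu et al. (2026) show that a single softmax pooling cannot efficiently retrieve an order statistic. Chen et al. (2024) treat many layers, but rely on a causal mask. For multi-layer softmax Transformers over the reals, Dooley et al. (2026) prove by counting that some symmetric functions are inexpressible, and rule out certain bit-extraction tasks. For ReLU networks, exact computation of the maximum or median requires superlinear width at fixed depth (Safran, 2026; Dutta et al., 2026). We know of no earlier multi-layer lower bound for approximating a normalization.

Our proofs borrow several classical ideas. Searching over scales recalls predecessor search (Willard, 1983). Restricting symmetric polynomials to points with few distinct coordinates is in the spirit of Timofte (2003). Lemma 4 is a Cartan-type minimum modulus estimate. Theorem 4 is an analogue of lower bounds for parallel comparison algorithms (Valiant, 1975; Häggkvist and Hell, 1981), and uses a quantitative form of the Combinatorial Nullstellensatz (Alon, 1999).

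## 3 Preliminaries

**Time Series Modeling.** For $n,b\ge2$, the series of length $n$ and dynamic range $2^b$ form the set
$$\mathcal X_{n,b}=\{x\in[0,1]^n:\ |x_i-x_j|\ge 2^{-b}\text{ for } i\ne j\}.$$
Series have one channel, except in Theorem 4. Logarithms are to base 2.

**Transformer-Based Models.** A model has $n$ data tokens, initialized with the observations, and $R\ge0$ registers (such as class tokens), initialized with zero. Each token holds at most $W$ real coordinates. The computation has $T\ge1$ *stages*. In a stage, each new coordinate of token $i$ is one of the following:

1. an affine function of its old coordinates, with coefficients of magnitude at most $2^p$;
2. a product of two of its old coordinates;
3. an activation applied to one of its old coordinates;
4. the mean of an old coordinate over the data tokens;
5. an attention output $\sum_j \operatorname{softmax}_j(\langle q_i,k_j\rangle)\,v_j$, where $q,k$ are blocks of old coordinates and $v$ is an old coordinate.

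A pair of blocks $(q,k)$ is a *head*, and a stage using operation 5 is an *attention layer*. There are $L$ attention layers, each with at most $H\ge1$ heads. Means are not counted in $L$. Arithmetic is exact.

An *activation* is a $2^p$-Lipschitz function $\varphi:\mathbb R\to\mathbb R$ that extends holomorphically to each disc $|z-a|<|a|/2$, for real $a\neq0$, with $|\varphi(z)|\le2^p(1+|z|)$. Examples are ReLU, GELU, SiLU, tanh, and $\iota(z)=(|z|+\epsilon_0)^{-1/2}$ for $\epsilon_0\ge2^{-p/2}$. The last provides layer normalization. It also provides reciprocals, since $\iota(z-\epsilon_0)^2=1/z$ for $z\ge\epsilon_0$. A usual $L$-block Transformer therefore has $T=O(L+1)$.

The model is *position-free* if all data tokens share their affine coefficients; each register may have its own. It is *positional* if every token may have its own coefficients and each score may receive a bias depending on the two positions. Biases are $-\infty$ or at most $2^p$ in magnitude, and every row has a finite one. This covers absolute, rotary and relative encodings, and masks.

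**Time Series Preprocessing.** The four instance-based normalizations send $x_i$ to
$$\underbrace{\frac{x_i-\operatorname{mean}x}{\operatorname{std}x}}_{\text{Standard}},\qquad \underbrace{\frac{x_i-\min x}{\max x-\min x}}_{\text{Min-Max}},\qquad \underbrace{\frac{x_i-\operatorname{median}x}{\operatorname{IQR}x}}_{\text{Robust}},\qquad \underbrace{\frac{\#\{j:x_j\le x_i\}}{n}}_{\text{Quantile}}.$$
A *global* normalization applies one fixed piecewise linear map to every observation. We take it to be a one-hidden-layer ReLU network within the width and weight bounds above.

## 4 Expressivity of a Normalized Transformer

We first define a strong failure of expressivity, and then determine when it occurs.

### 4.1 Blindness of Transformer-Based Models

A useful representation should distinguish different signals, even when a few observations are corrupted.

**Definition 1.** A model is *$(K,N)$-blind* on $\mathcal X_{n,b}$ if there are $m\le K$ outliers $o\in[0,1]^m$, a level $c$ and a scale $\rho>0$ with the following property. For **every** signal $z\in\{1,\dots,N\}^{n-m}$ with distinct entries, the series $(o,\,c+\rho z)$ lies in $\mathcal X_{n,b}$, and each output coordinate of each token is within
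$$|\alpha|/N+2^{-b}$$
of a number $\alpha$ that does not depend on $z$. For each coordinate, $\alpha$ is the same at all $n-m$ signal tokens.

Quantile scaling is not misled by such series: it returns the rank of $z_i$, divided by $n$, up to an error of $m/n$.

We also consider a weak relative of the median. Let $I$ be a shortest interval containing at least 99% of the observations. A *robust center* is a number within distance $6|I|$ of $I$. A model computes a robust center if, on every input in $\mathcal X_{n,b}$, all data tokens output the same such number.

**Problem Setup.** We assume $p\ge b$, which only enlarges the model class. Weights may depend on $n$ and $b$, and may amplify the smallest gap to unit size. The lower bounds below are thus not consequences of continuity.

### 4.2 On the Cost of Normalization

**Theorem 1.** *On $\mathcal X_{n,b}$, position-free Transformers with $T,W=O(1)$ and $p=O(b)$ compute:*

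- ***Standard scaling*** *exactly, with no attention layer;*
- ***Min-Max scaling*** *within $2^{-b}$, with one attention layer of two heads.*

Our main result limits every model that is given only these normalizations.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $f$ be a position-free Transformer, let $N\ge\max(n+R,\,W,\,p,\,2^T,\,C)$ be an integer, and suppose that $K:=C4^Tp<n$. If*
$$(H+1)^L\le\frac{b}{C\log^2N},$$
*then $f$ is $(K,N)$-blind on $\mathcal X_{n,b}$. The same holds if $f$ is preceded by Standard scaling, Min-Max scaling or a global normalization.*

**Corollary 1.** *If moreover $K\le n/100$, then $f$ does not compute a robust center, and does not approximate* ***Robust scaling*** *or* ***Quantile scaling*** *within $1/4$ uniformly on $\mathcal X_{n,b}$.*

The next result shows that the expression $(H+1)^L$ is the right one.

**Theorem 3.** *Let $(H+1)^L\ge2b+11$. Position-free Transformers with one register, $H$ heads per layer and $p=O(b^2)$ achieve the following on $\mathcal X_{n,b}$:*

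- *For $n\ge3$, they compute a robust center with at most $L$ attention layers, $O(L)$ stages and width $O(H)$.*
- *For $0<\varepsilon<1$ and $n\ge400/\varepsilon$, they approximate Quantile scaling within $\varepsilon$ with $O_\varepsilon(L)$ stages and width $O_\varepsilon(H)$.*

To compare the bounds, consider models with $T=O(L+1)$, $p=b^{O(1)}$ and $W,R\le2^{b^{o(1)}}$. Let $n$ be a sufficiently large power of $b$. Below the threshold we have $2^L\le b$, so $K=o(n)$. The number of attention layers needed for a robust center is then
$$(1+o(1))\,\frac{\log b}{\log(H+1)}\qquad\text{when } H=b^{o(1)}.$$
At fixed $L\ge 1$, the number of heads needed is $b^{1/L+o(1)}$, which is polynomial in $n$.

### 4.3 On the Effect of Positional Encodings

Positions make coarse ranks easy. A positional model can compare each observation with those at $O(\varepsilon^{-2})$ randomly chosen positions. For any given input, this estimates all normalized ranks within $\varepsilon+1/n$ with probability $0.99$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Accurate ranks are more expensive.

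**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $f$ be a positional Transformer without registers on $d$ channels, whose coordinates are bounded by $2^p$ at all stages on $[0,1]^{n\times d}$. Put:*

- *$W'=W$ if all inner products $\langle q_i,k_j\rangle$ are bounded there by $2^{b/(CT)}$;*
- *$W'=W+n^2H$ otherwise.*

*Let $D=\lceil CT^2p/b\rceil$, and assume $b\ge CT(n^2dW'D)^2$. If $f$ approximates the Quantile scaling of every channel within $\varepsilon\in[1/n,1]$ whenever all channels lie in $\mathcal X_{n,b}$, then*
$$W'\ge\frac{d}{9D}\,(8\varepsilon)^{-1/(T+1)}.$$

For fixed $T$, $p=O(b)$ and $\varepsilon=1/n$, this gives $W=\Omega(d\,n^{1/(T+1)})$ in two cases. The first is bounded scores, as under query–key normalization. The second is $d\ge n^2H$, with no separate bound on the scores.

**Main Takeaways.** The four normalizations fall into two classes. Standard and Min-Max scaling may help optimization, but save only constant depth. Robust and Quantile scaling save a position-free model an unbounded amount of depth. Without them, the model must find the scale of the signal by itself, and it can do essentially no better than test one scale per head in each layer. Extra width does little to speed up this search.

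The proofs are in Appendices A–D.

## 5 Conclusion

Whether preprocessing adds expressive power depends on the statistics it uses. A Transformer can recompute moments and extremes cheaply. Without positions, it cannot locate the bulk of the data until $(H+1)^L$ nearly reaches the number of orders of magnitude in the input.

**Limitations and Future Work.** The results are worst-case and asymptotic. The outliers depend on the model, and the constants are too large to give predictions for 32-bit data. Embeddings that expose the digits of an observation, such as sinusoidal value embeddings, lie outside our model. We leave open the cost of accurate ranks when a model has positions, unrestricted scores and few channels.

---

# Appendix

## A Proof of Theorem 1

If $\mathcal X_{n,b}$ is nonempty, then $n\le2^b+1$. The variance is thus at least $4^{-b}/(2n)\ge2^{-4b}$. Compute it with means and products. With $\epsilon_0=2^{-4b}$, output $(x_i-\operatorname{mean}x)\,\iota(\operatorname{var}x-\epsilon_0)$.

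A head with scores $\lambda x_j$ and values $x_j$ returns $\max x$ with error at most
$$\sum_j(\max x-x_j)e^{-\lambda(\max x-x_j)}\le n/\lambda.$$
A second head returns the minimum. For $\lambda=2^{5b}$, both errors are at most $2^{1-4b}$. The range is at least $2^{-b}$, so the resulting quotient has error at most $2^{-b}$. ∎

## B Proof of Theorem 2

We act as an adversary who follows the computation stage by stage. The adversary fixes a few observations and confines the rest to a shrinking interval, on which the model stays close to a holomorphic function. An ordinary stage uses up one scale. An attention layer divides the number of available scales by about $H+1$.

### B.1 Parameters and frames

Put
$$P=2^{T+1}p,\qquad Q=6PT,\qquad D=Q+4P,\qquad \Gamma=N^{C_0},\qquad \gamma=\Gamma^{-1/4}.$$
Here $C_0$ is a large absolute constant, and $C$ is chosen afterwards. The quantities $P,Q,D,HL$ are $N^{O(1)}$. Exponents hidden in $N^{O(1)}$ never depend on $C_0$, so such factors are negligible against the fixed powers of $\Gamma$ below.

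A *scale* is a number $\Gamma^{-i}$ with $i$ a positive integer. A *frame* consists of:

- values for some data tokens; these tokens and the registers are *fixed*, and the others form the *core*, with values $Y=(y_j)$;
- a real center $c$ and a finite set $\mathcal S$ of scales, with largest element $r_*$;
- for each $r\in\mathcal S$, a symmetric measurable set $G_r\subset[-r,r]$ that omits at most a fraction $\Gamma^{-1/20}$ of $[-r,r]$.

A real $Y$ is *admissible* if $|y_j-c|\le2r_*$ for all $j$, and every difference $y_i-y_j$ with $i\ne j$ is within $2r/\Gamma$ of a point of $G_r$, for some $r\in\mathcal S$.

The *disc* of the frame is $\{z\in\mathbb C:|z-c|<10r_*\}$. Its *polydisc* consists of the points $(x;Y)$ with all coordinates in the disc. A *frame function* is holomorphic on the polydisc, symmetric in $Y$, and real at real points.

A *refinement* may fix more core tokens inside the old disc. Its disc must lie in the old disc, and its admissible inputs must be admissible for the old frame. Frame functions restrict to frame functions. Deleting scales and shrinking the sets $G_r$ are refinements.

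Initially, fix two tokens at $0$ and $1$. Set $c=1/2$, take the first $\lfloor b/\log\Gamma\rfloor-1$ scales, and let $G_r=\{t:r/\sqrt\Gamma\le|t|\le r\}$. All admissible inputs then lie in $\mathcal X_{n,b}$.

A holomorphic function $F$ on a polydisc with real center, real at real points, is *steady* if for some real $\alpha$
$$|F-\alpha|\le\gamma|\alpha|+2^{-Q}\quad\text{throughout.}$$

### B.2 Four lemmas

The first lemma uses only that $Q$ is large and $\gamma\le1/(100Q)$.

**Lemma 1.**

(a) *If $F$ is steady, then either $\varphi\circ F$ extends holomorphically with modulus at most $2^p(1+|F|)$, or it is within $2^{p+3-Q}$ of $\varphi(0)$ at real points.*

(b) *Divide the scores of one softmax row into groups. Suppose that each group stays within $1/5$ of a reference function, and that all differences of references are steady. Then some groups can be discarded so that:*

- *at real points, each discarded score is at least $Q$ below the largest score;*
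- *the softmax average of holomorphic values $v_j$ over the remaining scores is holomorphic and bounded by $2\max_j|v_j|$.*

*Proof.* (a) If $|\alpha|\ge2^{2-Q}$, then $|F-\alpha|<|\alpha|/2$. Otherwise $|F|\le2^{3-Q}$.

(b) Let $s_*$ be the reference that is largest at the center. For another reference $s$, let $\alpha$ be the constant belonging to $s-s_*$. Then $\alpha\le1$. If $\alpha\le-2Q$, discard that group. Otherwise $|\operatorname{Im}(s-s_*)|\le2\gamma Q+2^{-Q}\le1/5$. Every remaining score $s_j$ thus has $|\operatorname{Im}(s_j-s_*)|\le2/5$, and so
$$\operatorname{Re}\sum_j e^{s_j-s_*}\ge\tfrac12\sum_j|e^{s_j-s_*}|.\qquad∎$$

**Lemma 2.** *Let $F$ be a real polynomial of degree at most $D$ in $m$ variables, and let $a$ be uniform in a box with sides $\ell_1,\dots,\ell_m$. With probability at least $1-\gamma$, we have $|F(a+h)-F(a)|\le\gamma|F(a)|$ for all complex $h$ with $|h_i|\le\ell_i\gamma^2/(64m^2D^3)$.*

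*Proof.* Rescale to the unit cube. For a univariate polynomial $g$ of degree at most $D$, the inequality $|g'|>B|g|$ holds only within $D/B$ of a root. It therefore holds on a set of measure at most $2D^2/B$.

Let $v$ be a vector of such polynomials and $\xi$ a standard Gaussian vector. At a point where $\|v'\|>A\|v\|$, the polynomial $g=\langle\xi,v\rangle$ satisfies $|g'|>(A/8)|g|$ with probability at least $1/2$. By Fubini's theorem, such points have measure at most $32D^2/A$.

Apply this along each coordinate to the vector $V_j$ of all ordered partial derivatives of $F$ of order $j<D$, with $A=32mD^3/\gamma$. With probability at least $1-\gamma$, we obtain $\|V_{j+1}(a)\|\le\sqrt m\,A\|V_j(a)\|$ for all $j$. Taylor's formula gives
$$|F(a+h)-F(a)|\le\bigl(e^{mA\|h\|_\infty}-1\bigr)|F(a)|\le\gamma|F(a)|.\qquad∎$$

**Lemma 3 (zoom).** *Take a frame with more than $2D$ core tokens and at least two scales, and write $r=r_*$. Let $N^{O(1)}$ real polynomials $F(t,x;Y)$ be given, of degree at most $D$ and symmetric in $Y$. There is a refinement that deletes only the scale $r$, fixes $2D$ tokens $z_j$, and has the following properties.*

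(i) *On each side of the new disc, some $z_j$ lies at distance at least $r/5$ from it.*

(ii) *If $F$ does not involve $t$, then $F(x;Y)$ and every $F(z_j;Y)$ stay within relative error $\gamma$ of their central values on the new polydisc.*

(iii) *For each $F$, each remaining scale $s$, and all but a fraction $\sqrt\gamma$ of $t\in[-s,s]$, the value $F(t',x;Y)$ is within relative error $\gamma$ of $F(t,\text{center})$ whenever $|t'-t|\le2s/\Gamma$ and $(x;Y)$ is in the new polydisc.*

*Proof.* Let $h=r/(4D)$ and $\delta=h/(20D)$. Independently and uniformly, choose the new center $c'$ within $\delta/2$ of $c$, and $z_j$ within $\delta/2$ of $c+jh$ for $j=\pm1,\dots,\pm D$. This gives (i). Except with probability $N^{O(1)}\Gamma^{-1/20}$, all differences among these points lie in $G_r$. In that case the new frame is a refinement.

We next show that any motion of the core can be offset by moving the points $z$. Omit one node $z_j$, and let $\ell_i$ be the Lagrange basis of the other $2D-1$ nodes. At the unperturbed nodes $c+ih$,
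$$|\ell_i(c)|=\frac{D!^2}{(D+i)!\,(D-i)!}\cdot\frac{|i-j|}{|j|}\le2D.$$
Moving the nodes and the argument by at most $\delta$ in $\mathbb C$ changes each difference in the Lagrange formula by a relative amount at most $1/(10D)$. So $|\ell_i|\le4D$ after any such move.

Given $(x;Y)$ in the new polydisc, move every $y_l$ to $x$ along a segment in unit time. Keep $z_j$ still, and move the other nodes by
$$\dot z_i=-\sum_l\ell_i(y_l)\,\dot y_l,$$
using the basis of the current nodes. They move by at most $N^{O(1)}r/\Gamma<\delta/2$, so the solution exists up to time one and ends at some $z'$.

Interpolation is exact in degree below $D$, so the first $D$ power sums of $(z,Y)$ remain constant. A symmetric polynomial of degree at most $D$ depends only on these sums. Hence
$$F(t',x;z,Y)=F(t',x;z',x,\dots,x),\qquad F(z_j;z,Y)=F(z'_j;z',x,\dots,x).$$

The right sides are polynomials of degree at most $D$ in $(t',x,z')$. Take $t$ uniform in $[-s,s]$. Relative to the sides of the sampling box, these polynomials are evaluated within $N^{O(1)}/\Gamma$ of the random point $(t,c',z)$. Since $\gamma^2=\Gamma^{-1/2}$, Lemma 2 applies. Each instance of (ii) fails with probability at most $\gamma$. By Markov's inequality, each instance of (iii) fails with probability at most $\sqrt\gamma$. A union bound completes the proof. ∎

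Suppose a function is holomorphic and bounded by $2^{4P}$ on the polydisc of radius $5r_*$. By Cauchy's estimate for its homogeneous parts, it is within $2^{-Q}$ of its degree-$D$ Taylor polynomial on the polydisc of radius $2r_*$. Truncation preserves symmetry. Thus **one zoom makes any $N^{O(1)}$ such real symmetric functions steady**, together with their evaluations at $x=z_j$.

**Lemma 4.** *Let $u(t)=a\prod_\zeta(t-\zeta)$ be a nonzero polynomial of degree at most $D$ with $u(0)=0$. For a scale $r$, put $\lambda_r=|a|\prod_\zeta\max(r/\sqrt\Gamma,|\zeta|)$.*

(a) *For complex $|t|\le40r/\Gamma$, we have $|u(t)|\le\lambda_r/100$.*

(b) *Apart from at most $\log D$ exceptional scales, $|u(t)|\ge\Gamma^{1/4}\lambda_r/2$ for all but a fraction $3\Gamma^{-1/16}$ of $t\in[-r,r]$.*

*Proof.* Using the root at zero, $|u(t)|\le\lambda_r(40/\sqrt\Gamma)(1+40/\sqrt\Gamma)^D$. This proves (a).

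Let $\nu\ge1$ and $\nu'$ count the roots of modulus at most $r/\sqrt\Gamma$ and $r\sqrt\Gamma$, respectively. Call $r$ exceptional if $\nu'>2\nu$. The annuli belonging to different scales are disjoint, so at most $\log D$ scales are exceptional.

For any other scale, put $X_\zeta=\max(r,|\zeta|)/|t-\zeta|$. Then
$$|u(t)|\ge\Gamma^{\nu/2}\lambda_r\Big/\prod_\zeta X_\zeta.$$
Roots beyond $r\sqrt\Gamma$ together contribute a factor at most $2$ to the product. For uniform $t$, every root has $\mathbb E X_\zeta^{1/2}\le3$, because either $X_\zeta\le2$ or $X_\zeta\le2r/|t-\operatorname{Re}\zeta|$.

Let $\Pi$ be the product over the $\nu'$ inner roots. Hölder's inequality gives $\mathbb E\,\Pi^{1/(2\nu')}\le3$. So $\Pi\le\Gamma^{\nu'/8}\le\Gamma^{\nu/4}$ except with probability $3\Gamma^{-1/16}$. ∎

### B.3 Passing through a stage

After $j$ stages, we maintain frame functions called *surrogates*, bounded by $2^{P_j}$ with $P_j=2^{j+1}p$. On admissible inputs they approximate the true coordinates within an error $e_j$. A coordinate of core token $i$ is represented by $F(y_i;Y)$, with the same $F$ for all $i$. Each fixed token has its own surrogates, independent of $x$. A token that becomes fixed at $z$ inherits $F(z;Y)$. Initially $F=x$ and $e_0=0$.

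The true coordinates also obey the bound $2^{P_j}$. On real states bounded by $2^P$, each stage is $2^{4P}$-Lipschitz in the maximum norm. It therefore suffices to apply the stage to the surrogates and approximate the result within $2^{4P-Q}$. This gives
$$e_{j+1}\le2^{4P}(e_j+2^{-Q}),\qquad e_T\le T\,2^{4PT-Q}\le2^{-b-1}.\tag{1}$$

Consider an attention layer. We first arrange that every query of every head has one of three types:

- **Flat:** its scores against $k(y;Y)$ and $k(y';Y)$ differ by at most $1/5$, for all $y,y'$ in the disc and throughout the polydisc.
- **Masked:** on admissible inputs, the score of some fixed key exceeds every core score by at least $Q$.
- **Self:** it is a core query, and on admissible inputs its own score exceeds every other core score by at least $Q$.

Types survive refinement, except that a self query becomes masked when its token is fixed.

*Step 1: reduce each head to one variable.* For each head, consider
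$$u(t,x;Y)=\langle q(x;Y),\,k(x+t;Y)-k(x;Y)\rangle.$$
This is the score at offset $t$, relative to the query's own score. It is holomorphic and bounded by $2^{4P}$ on the polydisc of radius $5r_*$, with $t$ centered at zero. Let $\tilde u=\sum_{i\ge1}a_i(x;Y)t^i$ be its degree-$D$ Taylor polynomial.

Zoom, applying Lemma 3(ii) to every $a_i$ and Lemma 3(iii) to $\tilde u$. Put $u_0(t)=\tilde u(t,\text{center})$, and define $\lambda_r$ from $u_0$ as in Lemma 4. If $u_0=0$, put $\lambda_r=0$. Cauchy's estimate for the coefficients of $u_0$, together with Lemma 4(a), gives
$$|u(t,x;Y)|\le\lambda_r/50+2^{-Q}\qquad\text{for }|t|\le20r/\Gamma\tag{2}$$
on the new polydisc.

Delete the exceptional scales of all heads. From each $G_r$, remove the offsets excluded by Lemma 3(iii) or Lemma 4(b) for some head, along with their negatives. Over the whole proof, the omitted fraction is at most $\Gamma^{-1/2}+8HL\Gamma^{-1/16}\le\Gamma^{-1/20}$.

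Now suppose $\lambda_r>1$, $t\in G_r$ and $|t'-t|\le2r/\Gamma$. At real points,
$$u(t',x;Y)\text{ has the sign of }u_0(t),\quad\text{and}\quad|u(t',x;Y)|\ge\Gamma^{1/4}\lambda_r/4.\tag{3}$$

*Step 2: give the core queries a type.* Call a head *ready* at $r$ if $\lambda_r\le1$, or if $u_0(t)>0$ for some $t\in G_r$. Scan the scales in decreasing order. Whenever some unretired head is ready, retire one such head and mark that scale.

There are at most $H$ marks, so the unmarked scales form at most $H+1$ runs. Keep only the longest run. For each head retired above this run at a scale $r$ with $\lambda_r>1$, fix a token at $c+t$, where $t\in G_r$ and $u_0(t)>0$.

This is a refinement. Indeed, the new tokens belong to distinct scales. For the token at scale $r$, the core and all new tokens at smaller scales lie within $2r/\Gamma$ of $c$.

Each head falls into one of three cases:

- It was retired above the run with $\lambda_r\le1$. By (2), its core queries are flat.
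- It was retired above the run with $\lambda_r>1$. By (3), the new token has relative score at least $\Gamma^{1/4}\lambda_r/4$. By (2), every core key has relative score at most $\lambda_r/50+2^{-Q}$. Its core queries are masked.
- It was not retired above the run, so it is ready at no scale of the run. By (3), every other core key has relative score at most $-\Gamma^{1/4}/4\le-Q$. Its core queries are of type self.

*Step 3: give the fixed queries a type.* For each currently fixed query, put $s(x;Y)=\langle q(Y),k(x;Y)\rangle$. Let $r$ be the current largest scale. Zoom to make all functions $r\,\partial_xs$ steady; they satisfy the required bound by Cauchy's estimate. Each query then has a real slope $a$ with
$$|\partial_xs-a|\le\gamma|a|+2^{-Q}/r.$$

Let $r_1$ be the new largest scale, and zoom once more. If $|a|r_1\ge10Q$, one of the two tokens in Lemma 3(i) masks the query. Otherwise the query is flat, because the disc now has radius at most $10r_1/\Gamma$. Tokens fixed during this step already have a type from Step 2.

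*Step 4: evaluate the stage.* For each query, form one group for each fixed key, with its score as reference. Treat the core keys according to the query's type:

- For a flat query, the whole current core forms one more group, with reference $\langle q,k(c;Y)\rangle$.
- For a self query, keep only its own core key, as a group by itself.
- For a masked query, discard all core keys.

Zoom to make all differences of references and all arguments of activations steady. This includes their evaluations at the newly fixed tokens, and the groups are left as they were. Now apply Lemma 1. Discarding keys changes an attention output by at most $2Ne^{-Q}2^P\le2^{4P-Q}$. The retained sums are symmetric in the core, so they give frame functions.

Affine maps, products and means preserve frame functions exactly. Each operation at most squares the bound $2^{P_j}$. This restores the invariant. A stage without attention needs only the last zoom.

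### B.4 Completing the proof

Finally, zoom once to make all outputs steady.

A stage without attention costs one scale. An attention layer takes $B$ scales to at least $B/(H+1)-\log D-5$. The number of scales left is therefore at least
$$\frac{\lfloor b/\log\Gamma\rfloor-1}{(H+1)^L}-T-2(\log D+5)-1.$$
Since $T$, $\log D$ and $\log\Gamma$ are $O(\log N)$, this is at least $2$ for large $C$. We fixed at most $2+2D(4T+1)+HL\le K$ data tokens. So every step was possible.

Let $r$ be the final largest scale, and choose $\rho$ uniformly in $(0,r/N]$. With positive probability, $\rho,2\rho,\dots,N\rho$ all lie in $G_r$. For such a $\rho$, the input $Y=c+\rho z$ is admissible for every signal $z$ in Definition 1. Steadiness and (1) give blindness.

Min-Max scaling is the identity on these inputs, since they contain $0$ and $1$. Standard scaling and global normalizations add $O(1)$ stages and no attention layer, and change $p$ and $W$ by constant factors. Enlarging $C$ covers them. ∎

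**Proof of Corollary 1.** Take $z=(1,\dots,n-m)$. Robust and Quantile scaling both send the signal into $[-2,2]$, with its extremes at least $0.9$ apart. An approximation within $1/4$ separates the extremes by at least $0.4$. Blindness allows a separation of at most $6/N+2^{1-b}$, a contradiction.

Suppose that $f$ computes a robust center $\mu$. Append a stage that outputs $8(x_i-\mu)$, and apply Theorem 2 to this model, enlarging $C$. Let $\Delta\ge2^{-b}$ be the diameter of the signal. The signal contains at least 99% of the observations, so $|I|\le\Delta$ and $I$ meets it. Hence $|x_i-\mu|\le8\Delta$ on the signal, and $|\alpha|\le66\Delta$. The extreme outputs differ by $8\Delta$, while blindness allows only $132\Delta/N+2\Delta$. ∎

## C Proof of Theorem 3

We may assume that $H\le2b+10$ and that $L$ is minimal, so $(H+1)^L=O(b^2)$. Give the tokens weights $w_j\in[0,1]$ with $\sum_jw_j\ge3$. Write $\mathbb E$ for the weighted average, and *mass* for normalized weight.

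**Searching for a scale.** For $a\in[0,1]$, put $m_a(\beta)=\mathbb E\,e^{-\beta(a-x_j)^2}$. A token holding $a$ and $\beta>0$ can evaluate this with one head. The scores $-\beta(a-x_j)^2$ are inner products with $(1,x_j,x_j^2)$. Give the register score zero, and divide the attention average of $w$ by the register's attention weight, which is at least $1/(n+1)$. Then divide by $\sum_jw_j$.

The function $m_a$ is decreasing and satisfies
$$m_a(2^{-7})>0.9,\qquad m_a(2^{2b+4})\le\tfrac13+e^{-4},\qquad m_a(2\beta)\ge m_a(\beta)^2.$$
Call $\beta$ *valid* if $0.6\le m_a(\beta)\le0.95$. The valid values form an interval.

Let $g$ be the ramp that is $0$ below $0.89$ and $1$ above $0.9$. Start at $\beta=2^{-7}$. In round $j=1,\dots,L$, set $\kappa=2^{(H+1)^{L-j}}$, probe $\beta\kappa,\dots,\beta\kappa^H$, and update
$$\beta\leftarrow\beta\Bigl(1+\sum_{h=1}^Hg\bigl(m_a(\beta\kappa^h)\bigr)(\kappa^h-\kappa^{h-1})\Bigr).$$

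Some probe has $m_a\in[0.7,0.9]$. This is clear if $g$ ever takes a fractional value. Otherwise the search is exact and ends with $m_a(\beta)\ge0.9$ and $m_a(2\beta)\le0.89$. Then $m_a(2\beta)\ge0.81$, so $2\beta$ is not the initial upper endpoint and was probed.

Let $\omega\ge0$ be piecewise linear, equal to $1$ on $[0.7,0.9]$, and supported in $[0.6,0.95]$. The average of all probes with weights $\omega(m_a)$ is valid. Its numerator and denominator need two accumulators, and the denominator is at least $1$.

**Finding a center.** Each token finds a valid $\beta_i$ for $a=x_i$. Let $I$ be a shortest interval of mass at least $0.99$, and let $\sigma=|I|>0$.

Validity implies that mass above $0.3$ lies within $\beta_i^{-1/2}$ of $x_i$. Hence $\operatorname{dist}(x_i,I)\le\beta_i^{-1/2}$. For $x_i\in I$, the inequality $0.95\ge0.99e^{-\beta_i\sigma^2}$ gives $\beta_i\ge1/(25\sigma^2)$. By Jensen's inequality, $\mu=\mathbb E[\beta_ix_i]/\mathbb E[\beta_i]$ satisfies
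$$\operatorname{dist}(\mu,I)^2\le\frac{\mathbb E[\beta_i\operatorname{dist}(x_i,I)^2]}{\mathbb E[\beta_i]}\le26\sigma^2.$$
With $w\equiv1$, this proves the first claim.

**Splitting the data.** Run a second search with $a=\mu$, and let $s=\beta^{-1/2}$ for the valid $\beta$ it returns. All of $I$ is within $7\sigma$ of $\mu$, so the preceding argument gives $s\le35\sigma$.

Take pivots $\pi_l=\mu+ls/40$ for $|l|\le41$. Each closed interval between consecutive pivots is shorter than $\sigma$, so it has mass below $0.99$. The two unbounded intervals have mass at most $0.7$.

Put $\chi_l(x)=\min(1,\max(0,2^b(x-\pi_l)))$, with $\chi_{-42}=1$ and $\chi_{42}=0$. Split $w$ into the children
$$w_i\bigl(\chi_l(x_i)-\chi_{l+1}(x_i)\bigr).$$
The interior of a ramp contains at most one observation. Each child therefore has total weight at most $0.99\sum w_i+1$. This is at most $0.995\sum w_i$ when $\sum w_i\ge200$.

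For smaller totals we need no guarantee from the searches. The computed $s$ is a value of $\iota$ and hence positive, so the children are still nonnegative and sum to $w$.

**Computing ranks.** Start from $w\equiv1$ and split recursively for $O(1+\log(1/\varepsilon))$ levels, processing one node at a time. This takes $O_\varepsilon(1)$ searches. Every leaf $\ell$ then has total weight at most $\varepsilon n/2$.

Order the leaves from left to right. Let $M_\ell$ be the total weight before $\ell$, and output $\sum_\ell w_i^\ell M_\ell/n$ at token $i$.

If $x_j<x_i$, then $\chi_l(x_j)>0$ implies $\chi_l(x_i)=1$. So no leaf carrying weight of $j$ comes after a leaf carrying weight of $i$. Whenever $w_i^\ell>0$, the rank of $x_i$ therefore lies between $M_\ell$ and $M_\ell+\varepsilon n/2+1$. The error is at most $\varepsilon$. ∎

## D Proof of Theorem 4

Write $\|F\|$ for the largest modulus of a coefficient of $F$. We use Gelfond's inequality (Bombieri and Gubler, 2006, Lemma 1.6.11): if $F=\prod_jF_j$ and the degrees of $F$ in its individual variables sum to $s$, then $\|F\|\ge e^{-s}\prod_j\|F_j\|$.

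**Lemma 5.** *Let $F_1,\dots,F_S$ be nonzero real polynomials of degree at most $D$ in $m$ variables, and let $E\ge SD$ be a positive integer. There is $l\in\mathbb Z_{\ge0}^m$ with $\sum_il_i\le E$ such that $|F_j(l/E)|\ge2^{-O((mE)^2)}\|F_j\|$ for all $j$.*

*Proof.* Normalize $\|F_j\|=1$, and let $F=\prod_jF_j$ and $A=3m(E+1)$. Choose a multi-index $\mu$ maximizing $|F_\mu|A^{|\mu|}$. Then $|\mu|\le E$ and $|F_\mu|\ge A^{-E}e^{-mE}$.

In variable $i$, take the divided difference at $0,1/E,\dots,\mu_i/E$. The product of these operators sends $u^\mu$ to $1$. It sends $u^\nu$ to $0$ unless $\nu\ge\mu$ coordinatewise, and otherwise to a number in $[0,(E+1)^{|\nu|-|\mu|}]$. At most $m^j$ indices $\nu\ge\mu$ have $|\nu|-|\mu|=j$. Its value on $F$ therefore has modulus at least
$$|F_\mu|\Bigl(1-\sum_{j\ge1}3^{-j}\Bigr)=|F_\mu|/2.$$

This value is a linear combination of the numbers $F(l/E)$ with $l\le\mu$, with total absolute weight at most $(2E)^E$. So one of them has modulus at least $|F_\mu|/(2(2E)^E)$. Since $|F_j|\le(m+1)^D$ on $[0,1]^m$, the claim follows for each factor. ∎

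Set $m=nd$ and $E=nW'D$, and put
$$g=\lfloor b/(4T+4)\rfloor,\qquad Q=30pT,\qquad\gamma=2^{-g/4}.$$
For large $C$, the hypotheses make $g/(mE)^2$ larger than any required constant. They also give $(g-1)D\ge Q+10p$ and $\gamma\le1/(100Q)$.

**The invariant.** After $j$ stages, we maintain a polydisc with real center $a$ and radius $\rho=2^{-2gj}/4$, whose real points lie in $[0,1]^m$. On it, every coordinate has a holomorphic surrogate bounded by $2^{4p}$, real at real points, with error at most $e_j$ there. Initially $a=(1/2,\dots,1/2)$.

As in (1), we will have $e_{j+1}\le2^{16p}(e_j+2^{-Q})$, and hence $e_j\le2^{-13p}$. In particular, the surrogate inner products are within $1$ of the true ones.

**One step.** Substitute $x=a+2^{-g}\rho u$. The surrogates of coordinates, inner products and differences of unmasked scores are bounded by $2^{10p}$. For $\|u\|_\infty\le2$, they are therefore within $2^{-Q}$ of their degree-$D$ Taylor polynomials.

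Apply Lemma 5 to the nonzero Taylor polynomials of all coordinates. In the second case of the theorem, include those of the score differences within each row. There are at most $nW'$ polynomials in total. We obtain labels $l$ such that $|F(l/E)|\ge2^{-g/4}\|F\|$ for each of them.

Pass to the polydisc $\|u-l/E\|_\infty<2^{-g}$. On it, any polynomial $F$ of degree at most $D$ differs from its central value by at most
$$2^{-g}D\,2^D(m+1)^D\|F\|\le2^{-g/2}\|F\|.$$
All selected surrogates are now steady, including those whose Taylor polynomial is zero. The coordinate surrogates are bounded by $2^{p+1}$, because the true coordinates are bounded by $2^p$.

Lemma 1 handles the activations. It also handles attention in the second case, with one key per group.

In the first case, the Taylor polynomial of an inner product is bounded by $2^{g/4}+2$ on $[-1,1]^m$. Iterating Markov's derivative inequality gives $\|F\|\le D^{2D}(2^{g/4}+2)$. Every score thus has imaginary part at most $1/5$ on the new polydisc. Its softmax average is holomorphic and bounded, as in Lemma 1(b). In both cases the invariant is restored.

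**Counting labels.** After the last stage, perform one more step to make the outputs steady. Each input variable now has a vector of $T+1$ labels, and variables with equal vectors have equal centers.

Put $w=W'D/d\ge1$. All labels together sum to at most $(T+1)E$. So in some channel, at least $n/2$ tokens have label sum at most $2(T+1)w$. The number of such label vectors is at most
$$\bigl(e(2w+1)\bigr)^{T+1}\le(9w)^{T+1}.$$
Some set $J$ of at least $n/(2(9w)^{T+1})$ tokens therefore shares a center in this channel.

The final radius is at least $2^{-b/2-2}>n2^{-b}$. Choosing values one at a time, we find a real input in the polydisc whose channels all lie in $\mathcal X_{n,b}$. Exchange the smallest and largest values of $J$ in the chosen channel. The new input also lies in the polydisc.

At one token, the normalized rank changes by at least $(|J|-1)/n$. By steadiness, the model's output there changes by at most $1/n$. Thus $|J|\le2\varepsilon n+2\le4\varepsilon n$. It follows that $(9w)^{T+1}\ge1/(8\varepsilon)$, which is the claimed bound. ∎
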